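# A Short Proof of the Oracle Inequalities for Modified Histogram Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet, Biau and Rouvière showed that the reference density and the partition of a modified histogram can be selected from the data with an expected $L_1$ error close to three times the best possible one, up to an additive term. We give shorter proofs of their two theorems, in a stronger form. The combinatorial bound is obtained by restricting partitions to a single set of at most $n$ points. The cost of holding out observations is read from one conditional expectation identity, which replaces the original analysis of sums of independent variables. The assumption that cell probabilities are bounded from below is no longer needed.

*Index Terms* — **Modified histogram estimate, minimum distance estimate, sample splitting, shatter coefficient.**

*AMS Classification:* **62G05.**

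## 1 Introduction

An ordinary histogram vanishes on the cells that receive no observation, so its information divergence from the target may be infinite. The *modified histogram* of Barron [1] and Barron, Györfi and van der Meulen [2] avoids this by adding one fictitious observation to each cell. Let $X_1,\dots,X_n$ be independent random variables in $\mathbb R^d$ with unknown density $f$ and distribution $\mu$. The construction has three steps.

- Choose a *reference density* $g$, with distribution $\nu_g$.
- Choose a Borel partition $P=\{A_1,\dots,A_\ell\}$ of $\mathbb R^d$ with $\nu_g(A_j)=1/\ell$ for all $j$. Write $A(x)$ for the cell containing $x$.
- With $\theta=(g,P)$ and $N_k(A)=\sum_{i=1}^k\mathbf 1_{[X_i\in A]}$, define the estimate based on the first $k$ observations by

$$
f_{k,\theta}(x)=\frac{N_k\big(A(x)\big)+1}{k+\ell}\;\ell\,g(x). \tag{1}
$$

Since $\ell g$ has integral one on each cell, $f_{k,\theta}$ is a density.

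Berlinet, Biau and Rouvière [3] select $\theta$ by the combinatorial method of Devroye and Lugosi [4], which reserves $m$ observations for validation. Their Theorem 2.1 bounds a shatter coefficient, and thereby compares the selected estimate with the best $f_{n-m,\theta}$. Their Theorem 2.2 compares it with the best $f_{n,\theta}$. We know of no proofs of these results other than those in [3].

The second theorem is the harder one, because (1) is not an additive estimate and the hold-out bound of [4, Theorem 10.2] does not cover it. The proof in [3] takes a ratio inequality from [4] and decomposes $f_{n-m,\theta}-f_{n,\theta}$ into centered sums and a drift. It then compares each piece pointwise with the fluctuations of $f_{n,\theta}$, using two further lemmas of [4]. This involves dividing by $\mu(A)(1-\mu(A))$, so the cell probabilities must be bounded from below.

The present note replaces that whole argument with an exact identity and the triangle inequality. It also shortens the proof of the first theorem, where we keep the last step of [3] but need neither its matrices nor its class of product sets. Section 2 states the results and compares them with those of [3]. Section 3 gives two examples, and Section 4 contains the proofs.

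## 2 Automatic parameter selection

### 2.1 The combinatorial method

We recall the procedure of [4], which goes back to Yatracos [5]. Fix a set $\Theta$ of parameters and an integer $1\le m<n$. **From now on, $k=n-m$.** Let $\mu_m$ be the empirical measure of $X_{k+1},\dots,X_n$, and put

$$
\mathcal A_\Theta=\big\{\{f_{k,\theta}>f_{k,\theta'}\}:\theta,\theta'\in\Theta\big\},
\qquad
\Delta_\theta=\sup_{A\in\mathcal A_\Theta}\Big|\int_A f_{k,\theta}-\mu_m(A)\Big|.
$$

The *minimum distance estimate* is $f_n=f_{k,\hat\theta}$, where $\Delta_{\hat\theta}<\inf_\theta\Delta_\theta+1/n$. As in [3] and [4], suprema and selections are assumed measurable.

For a class of sets $\mathcal H$, the *shatter coefficient* $\mathbf S_{\mathcal H}(j)$ is the largest number of distinct traces $H\cap F$, $H\in\mathcal H$, on a set $F$ of at most $j$ points. Our starting point, like that of [3], is the following inequality from [4, Chapter 10], valid for any family of estimates that integrate to one:

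$$
\mathbf E\int|f_n-f|\le 3\inf_{\theta\in\Theta}\mathbf E\int|f_{k,\theta}-f|
+8\,\mathbf E\sqrt{\frac{\log\big(2\,\mathbf S_{\mathcal A_\Theta}(m)\big)}{m}}+\frac3n. \tag{2}
$$

This is the only outside result used in our proofs, and it has nothing to do with the form (1). For completeness we recall its derivation. Let $\Delta=\sup_{A\in\mathcal A_\Theta}|\mu_m(A)-\mu(A)|$. For any $\theta$, Scheffé's identity, used in the first and last steps, gives

$$
\int|f_n-f_{k,\theta}|=2\int_{\{f_n>f_{k,\theta}\}}(f_n-f_{k,\theta})
\le 4\Delta_\theta+\frac2n
\le 2\int|f_{k,\theta}-f|+4\Delta+\frac2n .
$$

Then (2) follows from the triangle inequality and the Vapnik–Chervonenkis inequality [4, Theorem 3.1],

$$
\mathbf E\sup_{A\in\mathcal H}|\mu_m(A)-\mu(A)|\le2\sqrt{\log\big(2\,\mathbf S_{\mathcal H}(m)\big)/m},
$$

applied to $\mathcal H=\mathcal A_\Theta$ conditionally on $X_1,\dots,X_k$.

### 2.2 Selecting a modified histogram

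The model is that of [3]. Let $\mathcal G$ be a class of densities and $\mathcal P$ a family of partitions with at most $r$ cells each. Take

$$
\Theta=\big\{(g,P):g\in\mathcal G,\ P=\{A_1,\dots,A_\ell\}\in\mathcal P,\ \nu_g(A_j)=1/\ell\text{ for all }j\big\},
$$

which we assume nonempty. Write $\mathbf S_{\mathcal P}$ for the shatter coefficient of the class of all cells of partitions in $\mathcal P$, and let

$$
\mathcal D=\Big\{\big\{(x,z)\in\mathbb R^d\times(0,\infty):c\,z\,g(x)>g'(x)\big\}:c>0,\ g,g'\in\mathcal G\Big\}.
$$

The additive term in our bounds is

$$
\varepsilon_{n,m}=8\sqrt{\frac{\log2+\log\mathbf S_{\mathcal D}(m)+2r\log\mathbf S_{\mathcal P}(n)}{m}}+\frac3n .
$$

**Theorem 2.1** *For $1\le m<n$ and every value of the sample,*

$$
\mathbf S_{\mathcal A_\Theta}(m)\le\mathbf S_{\mathcal D}(m)\big[\mathbf S_{\mathcal P}(n)\big]^{2r}
\le\mathbf S_{\mathcal D}(m)\big[\mathbf S_{\mathcal P}\big(m(n-m)\big)\big]^{4r}. \tag{3}
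$$

*Hence, for every density $f$,*

$$
\mathbf E\int|f_n-f|\le3\inf_{\theta\in\Theta}\mathbf E\int|f_{n-m,\theta}-f|+\varepsilon_{n,m}. \tag{4}
$$

Theorem 2.1 of [3] consists of the outer inequality in (3), together with (4) in which $2r\log\mathbf S_{\mathcal P}(n)$ is replaced by $4r\log\mathbf S_{\mathcal P}(m(n-m))$. By (3), this replacement cannot decrease $\varepsilon_{n,m}$, so their statement follows from ours.

**Theorem 2.2** *For every density $f$ and all $1\le m<n$,*

$$
\mathbf E\int|f_n-f|\le3\Big(1+\frac{3m}{n-m}\Big)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+\varepsilon_{n,m}.
$$

Theorem 2.2 of [3] assumes that $m\le n/2$ and that, for some $\alpha>0$,

$$
\mu(A)\ge\alpha\quad\text{for all }(g,P)\in\Theta\text{ and all }A\in P. \tag{5}
$$

Its conclusion has the additive term of [3] described above and, in place of $1+3m/(n-m)$, the factor

$$
1+\frac{2m}{n-m}+8\sqrt{\frac mn}+\frac{\sqrt8\,mr}{(n-m)\sqrt n\,\alpha(1-\alpha)}. \tag{6}
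$$

For $m\le n/2$ we have $m/(n-m)\le2m/n\le8\sqrt{m/n}$. Thus our factor is smaller than (6), and Theorem 2.2 contains their result.

Substituting values of $m$ and $r$ gives the following.

**Corollary 2.1** *Suppose that $\mathbf S_{\mathcal D}(j)$ and $\mathbf S_{\mathcal P}(j)$ are at most $(j+1)^V$ for all $j$, with $V$ independent of $n$. If $m=\lfloor n/\log n\rfloor$ and $r\le n^a$ with $a>0$, then $\varepsilon_{n,m}=\mathrm O\big(n^{-(1-a)/2}\log n\big)$ and, uniformly in $f$,*

$$
\mathbf E\int|f_n-f|\le3\Big(1+\mathrm O\Big(\frac1{\log n}\Big)\Big)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|
+\mathrm O\Big(\frac{\log n}{n^{(1-a)/2}}\Big).
$$

Together with (4), this covers both corollaries of [3]. The removal of $\alpha$ matters here. If $\Theta$ uses a partition with $r$ cells, then (5) forces $\alpha\le1/r$. For $r\sim n^a$, the last term of (6) is then at least of order $n^{2a-1/2}/\log n$. This diverges when $a>1/4$, in particular for the usual choice $a=1/3$.

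## 3 Examples

### 3.1 Gaussian reference densities

Let $d=1$ and $r\ge2$. Let $\mathcal G$ consist of all Gaussian densities, and $\mathcal P$ of all partitions into at most $r$ intervals. Condition (5) fails for every $f$. Indeed, $(u,\infty)$ is an admissible cell for a reference density with mean $u$, and $\mu((u,\infty))\to0$ as $u\to\infty$.

Theorem 2.2 still applies. The bounds $\mathbf S_{\mathcal P}(j)\le(j+1)^2$ and $\mathbf S_{\mathcal D}(j)\le(j+1)^4$ from [3, Section 3.1] give

$$
\varepsilon_{n,m}\le8\sqrt{\frac{\log2+4(r+1)\log(n+1)}{m}}+\frac3n .
$$

### 3.2 A target carried by one cell

Fix $\theta$ with $\ell\ge2$, and take $f=\ell g\mathbf 1_{A_1}$. Almost surely all observations fall in $A_1$, so $\int|f_{j,\theta}-f|=2(\ell-1)/(j+\ell)$ for every $j$. Holding out $m$ observations multiplies this error by exactly $1+m/(n-m+\ell)$. The hold-out bound of Lemma 4.1 below is therefore optimal, except possibly for the constant 3.

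## 4 Proofs

### 4.1 Proof of Theorem 2.1

Fix the sample and points $y_1,\dots,y_m\in\mathbb R^d$. The set $F=\{X_1,\dots,X_k,y_1,\dots,y_m\}$ has at most $n$ points. For $P\in\mathcal P$, let $P_F=\{A\cap F:A\in P\}$. Listing its members as an $r$-tuple, with repetitions if necessary, shows that $P_F$ takes at most $[\mathbf S_{\mathcal P}(n)]^r$ values. Moreover, $P_F$ records which $X_i$, $i\le k$, share a cell with $y_t$, so it determines all the counts $N_k(A(y_t))$.

Group the pairs $\theta=(g,P)$, $\theta'=(g',P')$ according to the value of $(P_F,P'_F)$, and use primes for objects attached to $\theta'$. There are at most $[\mathbf S_{\mathcal P}(n)]^{2r}$ groups. Within one group the positive numbers

$$
z_t=\frac{N_k\big(A(y_t)\big)+1}{N_k\big(A'(y_t)\big)+1},\qquad 1\le t\le m,
$$

are fixed, and by (1),

$$
f_{k,\theta}(y_t)>f_{k,\theta'}(y_t)\iff c\,z_t\,g(y_t)>g'(y_t),
\qquad\text{where } c=\frac{\ell\,(k+\ell')}{\ell'(k+\ell)} .
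$$

The trace of $\{f_{k,\theta}>f_{k,\theta'}\}$ on $\{y_1,\dots,y_m\}$ is thus determined by the trace of a member of $\mathcal D$ on the $m$ fixed points $(y_t,z_t)$. Each group contributes at most $\mathbf S_{\mathcal D}(m)$ traces, which proves the first inequality in (3).

A trace on $n=m+k$ points is determined by its restrictions to $m$ of the points and to the other $k$. Hence $\mathbf S_{\mathcal P}(n)\le\mathbf S_{\mathcal P}(m)\,\mathbf S_{\mathcal P}(k)\le[\mathbf S_{\mathcal P}(mk)]^2$, which gives the second inequality. Finally, (4) follows from (2) and (3). ■

### 4.2 Proof of Theorem 2.2

In view of (4), it suffices to prove the next lemma and take the infimum over $\theta$.

**Lemma 4.1** *Let $\theta=(g,P)\in\Theta$, where $P$ has $\ell$ cells, and write $J_s=\int|f_{s,\theta}-f|$. For every density $f$ and all $1\le m<n$,*

$$
\mathbf EJ_{n-m}\le\Big(1+\frac{3m}{n-m+\ell}\Big)\,\mathbf EJ_n .
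$$

**Proof of Lemma 4.1** Put $\bar f(x)=\mu(A(x))\,\ell g(x)$. For each cell $A$,

$$
\mathbf E\{N_n(A)\mid X_1,\dots,X_k\}=N_k(A)+m\mu(A).
$$

By (1), this gives the pointwise identity

$$
(k+\ell)(f_{k,\theta}-f)=(n+\ell)\,\mathbf E\{f_{n,\theta}-f\mid X_1,\dots,X_k\}-m(\bar f-f).
$$

Taking absolute values, integrating and taking expectations, we get

$$
(k+\ell)\,\mathbf EJ_k\le(n+\ell)\,\mathbf EJ_n+m\int|\bar f-f|. \tag{7}
$$

On each cell $A_j$, the function $\bar f-f_{n,\theta}$ is a multiple of $g$, so it does not change sign. Also, $\int_{A_j}\bar f=\mu(A_j)=\int_{A_j}f$. Therefore

$$
\int|\bar f-f_{n,\theta}|=\sum_{j=1}^{\ell}\Big|\int_{A_j}(f-f_{n,\theta})\Big|\le J_n .
$$

By the triangle inequality, $\int|\bar f-f|\le2J_n$ for every sample, and hence $\int|\bar f-f|\le2\,\mathbf EJ_n$. Inserting this in (7) yields

$$
(k+\ell)\,\mathbf EJ_k\le(n+\ell+2m)\,\mathbf EJ_n=(k+\ell+3m)\,\mathbf EJ_n .\qquad ■
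$$

**Acknowledgments.** The model, the class $\mathcal D$, the passage to the points $(y_t,z_t)$ and the reduction of Theorem 2.2 to a hold-out lemma come from [3], which follows the scheme of [4]. Counting the partitions induced on a finite set is a standard device, used for histograms by Lugosi and Nobel [6]. Both ingredients of Lemma 4.1 are also classical. The first is the conditioning argument showing that $\mathbf E|U|\le\mathbf E|U+V|$ when $V$ is centered and independent of $U$. The second is Lebesgue's observation that a projection of norm one approximates within twice the best error. Our contribution is to combine them for the estimate (1).
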